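\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ltri}{\mathcal{L}_{\text{Tri-RM}}}
\newcommand{\piref}{\pi_{\text{ref}}}

\title{Unbiased Alignment without Noise Rates:\\ One Unlabeled Response Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
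\maketitle

\begin{abstract}
Reward models and policies for large language models are trained on preference labels, many of which are flipped.
\citet{wang2026} showed how to recover the clean Bradley--Terry reward from such labels, but unless the clean preferences are deterministic, their correction must be given the flip rate.
We remove this requirement and let the rate be an arbitrary unknown function of the prompt.
Our \emph{triangle loss} has no noise parameter and uses one noisy comparison together with one unlabeled response.
Its minimizer is the clean reward, or the clean optimal policy, on every prompt whose responses take at least three reward values.
For a class of $2^d$ rewards, $n$ labels and flip rates at most $\bar\eta$, a weighted version has squared error $O\big(d/(n(1-2\bar\eta)^2\gamma^2)\big)$, where $\gamma$ measures the spread of the rewards of three responses.
We prove that this rate is minimax optimal in all four parameters, however many unlabeled responses are available.
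With no unlabeled response, no estimator is uniformly consistent.
\end{abstract}

\section{Introduction}

Preference alignment trains a large language model (LLM) on comparisons between pairs of responses.
The two standard methods are Reinforcement Learning from Human Feedback (RLHF) \citep{christiano2017,ouyang2022} and Direct Preference Optimization (DPO) \citep{rafailov2023}.
Both aim at a policy that depends on the sizes of reward differences as well as their signs.
Annotation errors shrink these differences.
Since some prompts are harder to judge than others, the shrinkage varies across prompts and cannot be undone by a global rescaling.

The main theorems of \citet{wang2026} invert this distortion.
They express the clean reward margin through the noisy margin and the constant $a=\eta/(1-\eta)$, where $\eta$ is the flip rate, and they lead to the Unbiased Reward Model (URM) and Unbiased DPO (UDPO) losses.
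If the clean preferences are deterministic, an upper bound on $\eta$ can replace $\eta$.
If the clean margins are finite, the exact rate of each prompt is needed.
This is a strong requirement, because a prompt typically appears once and receives one binary label.

We show that the correction can be carried out without the rates.
On three responses, clean Bradley--Terry preferences form a point on a cubic surface in $\mathbb R^3$.
Noise moves this point along a ray towards the origin.
When the three rewards are distinct, the ray meets the surface only once, so it is enough to learn its direction.

For RLHF, this gives a correction formula in which $a$ no longer appears, and a loss that measures only the direction.
The loss is linear in the labels, so by symmetry just one of the three pairs has to be annotated.
For DPO, the same loss applied to the implicit reward has the clean optimal policy as its unique minimizer.
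We then determine how many labels are required, and show that the third response cannot be dropped.

Our contributions are the following:
\begin{itemize}
\item We prove a noise correction theorem that does not use the flip rate, and identify exactly when such a correction exists (Theorem~\ref{thm:correction}).
\item We give parameter-free losses for RLHF and DPO that are unbiased for all prompt-dependent flip rates below $1/2$. Their excess risk bounds the error in the clean preference probabilities (Theorem~\ref{thm:loss} and Corollary~\ref{cor:dpo}).
\item We prove a $1/n$ oracle inequality for general reward classes. It makes no smoothness or complexity assumption on the flip rates (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound, and show that the minimax error does not tend to zero when the unlabeled response is removed (Theorem~\ref{thm:minimax}).
\end{itemize}

\section{Related Work}

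\noindent\textbf{Correction with Known Rates.}
Backward and forward loss correction \citep{natarajan2013,patrini2017} remove label noise of known rate.
Their counterparts for preferences are rDPO \citep{chowdhury2024} and the URM and UDPO losses of \citet{wang2026}, which are our starting point.

\medskip\noindent\textbf{Learning with Unknown Rates.}
One approach fits the rate together with the model.
\citet{hausman1998} showed that the nonlinearity of the link identifies constant misclassification rates, and our identification argument is an instance of their principle.
For comparisons, \citet{chen2013} fit one rate per annotator and \citet{okabe2026} infer a single flip rate.
These methods rely on many labels sharing a rate.
With a separate rate for each prompt, one meets the incidental parameter problem of \citet{neyman1948}.

A second approach uses symmetric losses, whose minimizers are unaffected by a constant flip rate \citep{ghosh2015,vanrooyen2015}.
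\citet{nishimori2025} apply them to alignment.
As they point out, following \citet{charoenphakdee2019}, symmetric margin losses cannot recover reward magnitudes.
\citet{kallus2025} learns policies under an unknown link without identifying the reward.
To our knowledge, exact recovery of reward magnitudes under arbitrary unknown prompt-dependent rates, from one label per prompt, has not been obtained before.

\medskip\noindent\textbf{Techniques.}
Our normalization is that of the spherical scoring rule \citep[see][]{gneiting2007}.
Scale-invariant scores have been used against outliers by \citet{fujisawa2008} and against mislabeling by \citet{hung2018}.
Those works normalize over the outcomes of one observation, whereas we normalize over the edges of a triangle.
Sums around triangles measure the failure of preferences to be score differences in \citet{jiang2011} and, for DPO, in \citet{wills2026}.
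Our finite-sample estimator follows the idea of building estimators from pairwise tests \citep{birge2006,baraud2017}.

\section{Preliminary}

Prompts and responses range over countably infinite sets.
Statements about prompts refer to prompts of positive probability, and $\|\cdot\|$ is the Euclidean norm.

\medskip\noindent\textbf{RLHF.}
In the Bradley--Terry model \citep{bradley1952}, a reward $r$ defines $p(y\succ y'|x)=\sigma(r(x,y)-r(x,y'))$, where $\sigma$ is the sigmoid function.
We work with the centered preference
\begin{equation}
t_r(x,y,y')=2p(y\succ y'|x)-1=\tanh\frac{r(x,y)-r(x,y')}{2}.
\end{equation}
The clean preference is $t^*=t_{r^*}$.
In statements that do not mention $r^*$, we also allow $t^*$ to be a pointwise limit of functions $t_r$.
This includes deterministic preferences given by a ranking.
The goal of RLHF is to maximize
\begin{equation}
J(\pi)=\E_x\big[\E_{y\sim\pi(\cdot|x)}\,r^*(x,y)-\beta\KL\big(\pi(\cdot|x)\,\|\,\piref(\cdot|x)\big)\big].
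\end{equation}

\noindent\textbf{DPO.}
A bounded reward $r$ defines the policy $\pi_r(y|x)\propto\piref(y|x)e^{r(x,y)/\beta}$, and $\pi^*=\pi_{r^*}$ maximizes $J$.
DPO trains a policy $\pi$ by inserting its implicit reward $\beta\log(\pi/\piref)$ into a reward model loss \citep{rafailov2023}.

\medskip\noindent\textbf{Noisy Preference Model.}
A prompt $x$ is drawn from $\mathcal D$, and responses $y_1,y_2,y_3$ are drawn independently from a distribution $\mu_x$, for example the supervised fine-tuned model.
The learner need not know $\mu_x$.
The annotator sees only $y_1$ and $y_2$, and reports $Y=+1$ if $y_1$ is preferred and $Y=-1$ otherwise.
Thus $Y$ is independent of $y_3$ given $(x,y_1,y_2)$.
The clean label is flipped with probability $\eta_x\in[0,\frac12)$, so
\begin{equation}
m(x,y_1,y_2):=\E[Y\mid x,y_1,y_2]=\kappa_x\,t^*(x,y_1,y_2),\qquad \kappa_x=1-2\eta_x .
\label{eq:noise}
\end{equation}
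The function $x\mapsto\eta_x$ is unknown and arbitrary.

\medskip\noindent\textbf{Known-Rate Correction.}
Let $\Delta^*$ be the clean reward margin of a pair, and let $\Delta^\eta=2\operatorname{artanh}m$ be the margin that minimizes the noisy logistic loss on that pair.
Theorem~4.2 of \citet{wang2026} states that
\begin{equation}
\Delta^*=\log\frac{e^{\Delta^\eta}-a}{1-a\,e^{\Delta^\eta}},\qquad a=\frac{\eta_x}{1-\eta_x},
\label{eq:wang}
\end{equation}
and their Theorem~4.5 is the version for policies.
Their URM loss equals $-\log(1+cYt_r)$ up to a constant, where $c=\frac{1-a}{1+a}$.
On a single pair its optimum is $t_r=\kappa_xt^*/c$, clipped to $[-1,1]$.
If $|t^*|=1$, this is correct for every $c\le\kappa_x$, which is their downward compatibility.
If $0<|t^*|<1$, it is correct only for $c=\kappa_x$.

\medskip\noindent\textbf{Notation.}
We collect the preferences around the sampled triangle in
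\[
\bt_r=\big(t_r(x,y_1,y_2),\ t_r(x,y_2,y_3),\ t_r(x,y_3,y_1)\big),\qquad \bu_r=\bt_r/\|\bt_r\|,
\]
with the convention $0/0=0$, and define $\bt^*$ in the same way.
For $\bv\in\mathbb R^3$, let $S(\bv)=v_1+v_2+v_3$ and $P(\bv)=v_1v_2v_3$.
The error of a reward is measured against the \emph{clean} preferences:
\[
\err_x(r)=\E\big[(t_r-t^*)^2(x,y_1,y_2)\,\big|\,x\big],\qquad \err(r)=\E_x\err_x(r).
\]
The \emph{spread} of a prompt is
\[
\gamma_x=\E\big[P(\bt^*)^2\,\big|\,x\big]^{1/2}\in[0,1].
\]
It is positive exactly when $r^*(x,\cdot)$ takes at least three values on the support of $\mu_x$.

\section{Unbiased Alignment without Noise Rates}

We treat reward models first, then policies, and then finite samples.
All proofs are in Appendix~\ref{ap:proofs}.

\subsection{Rate-Free Reward Model Learning}

Reward margins sum to zero around a triangle.
In centered form, this is the following version of the product rule of \citet{luce1959}.

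\begin{lemma}\label{lem:cycle}
For every reward $r$ and every triple of responses, $S(\bt_r)+P(\bt_r)=0$. The same identity holds for $\bt^*$.
\end{lemma}

\noindent\textbf{Noisy Reward Model Correction.}
Noise multiplies $S$ by $\kappa_x$ and $P$ by $\kappa_x^3$.
The noisy preferences therefore violate Lemma~\ref{lem:cycle}, and the size of the violation reveals the rate.

\begin{theorem}\label{thm:correction}
Fix a prompt $x$ and three responses with distinct clean rewards.
Let $\Delta^\eta_1,\Delta^\eta_2,\Delta^\eta_3$ be the noisy margins around this triangle, and let $m_i=\tanh(\Delta_i^\eta/2)$.
Then every pair of responses to $x$ satisfies
\begin{equation}
\Delta^*=2\operatorname{artanh}\left(\sqrt{-\frac{m_1+m_2+m_3}{m_1m_2m_3}}\;\tanh\frac{\Delta^\eta}{2}\right).
\label{eq:ratefree}
\end{equation}
Moreover, when $\eta_x$ is unknown, the noisy preferences on the support of $\mu_x$ determine $r^*(x,\cdot)$ there, up to a constant, if and only if it does not take exactly two values there.
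\end{theorem}

\noindent\textbf{Triangle Reward Model Loss.}
Equation~\eqref{eq:ratefree} replaces Equation~\eqref{eq:wang} and does not involve $a$.
It cannot be used directly for training, because one label does not determine three noisy margins.
We therefore look for a loss that performs the correction implicitly.
Let $y_w,y_l$ be the reported winner and loser, and let $y_u=y_3$ be the unlabeled response.
The \emph{Triangle Reward Model} (Tri-RM) loss is
\begin{equation}
\Ltri(r)=-\frac{t_r(x,y_w,y_l)}{\sqrt{t_r(x,y_w,y_l)^2+t_r(x,y_l,y_u)^2+t_r(x,y_u,y_w)^2}}=-Y\,(\bu_r)_1 .
\label{eq:loss}
\end{equation}
The three edges are exchangeable, so its risk under Equation~\eqref{eq:noise} is
\begin{equation}
R(r)=\E\,\Ltri(r)=-\tfrac13\,\E\big[\kappa_x\langle\bt^*,\bu_r\rangle\big].
\label{eq:risk}
\end{equation}
The rate enters only as a positive weight, and the loss asks that $\bt_r$ point in the direction of $\bt^*$.
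This leaves a separate scale factor on each triangle.
The next lemma shows that these factors cost no more than a factor $\gamma_x^{-2}$, whatever the number of responses and the size of the rewards.

\begin{lemma}\label{lem:stability}
For every reward $r$ and every prompt $x$,
\[
\gamma_x^2\,\err_x(r)\le 6250\;\E\Big[\big\|\bt^*-\|\bt^*\|\bu_r\big\|^2\,\Big|\,x\Big].
\]
\end{lemma}

\begin{theorem}\label{thm:loss}
There is an absolute constant $C$ such that, for all flip rates $\eta_x\in[0,\frac12)$ and every reward $r$,
\begin{equation}
\E_x\big[(1-2\eta_x)\,\gamma_x^2\,\err_x(r)\big]\le C\Big(R(r)-\inf_{r'}R(r')\Big).
\label{eq:excess}
\end{equation}
The clean reward $r^*$ minimizes $R$.
On each prompt with $\gamma_x>0$, every minimizer equals $r^*(x,\cdot)$ on the support of $\mu_x$, up to an additive constant.
\end{theorem}

The excess risk bound of \citet[Corollary~4.10]{wang2026} controls the signs of the margins.
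Equation~\eqref{eq:excess} controls the clean preference probabilities themselves.

\subsection{Rate-Free Direct Preference Optimization}

\noindent\textbf{Triangle DPO Loss.}
For the implicit reward of a policy $\pi$, the centered preference is
\[
t_\pi(x,y,y')=\frac{U-1}{U+1},\qquad U=\left(\frac{\pi(y|x)\,\piref(y'|x)}{\pi(y'|x)\,\piref(y|x)}\right)^{\beta}.
\]
The \emph{Triangle DPO} (Tri-DPO) loss is Equation~\eqref{eq:loss} with $t_\pi$ in place of $t_r$.

\begin{corollary}\label{cor:dpo}
Let $\mu_x=\piref(\cdot|x)$ and let $r^*$ take values in $[0,B]$.
If $\gamma_x>0$ for all prompts, then for all flip rates $\eta_x\in[0,\frac12)$, the policy $\pi^*$ is the unique minimizer of the Tri-DPO risk among policies with the same support as $\piref$.
In addition, every reward $r$ with values in $[0,B]$ satisfies
\[
J(\pi^*)-J(\pi_r)\le\beta^{-1}e^{2B+B/\beta}\,\err(r).
\]
\end{corollary}

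The last inequality is a routine conversion. It turns the error bounds below into guarantees for the policy.

\subsection{Further Theoretical Analysis}

\noindent\textbf{Noise Tolerance.}
Flipping the label changes the sign of the triangle loss.
For a constant rate $\eta$, the noisy risk is therefore $1-2\eta$ times the clean risk.
The two risks have the same minimizers over any model class, even if the clean preferences are not Bradley--Terry.
The loss thus has the robustness of a symmetric loss and still recovers reward magnitudes.
This is consistent with \citet{charoenphakdee2019}, since the loss is not a function of a single margin.

\medskip\noindent\textbf{Finite-Sample Guarantee.}
Let $\cR$ be a finite class of rewards, and let $\E_n$ denote the average over $n$ independent samples.
If $r^*\in\cR$, then minimizing $\E_n\Ltri$ gives excess risk $O(\sqrt{\log(2|\cR|)/n})$ by Hoeffding's inequality.
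To obtain a $1/n$ rate we give less weight to triangles with small margins, which add variance but little signal.
For a candidate $r$ and a challenger $r'$, define
\begin{equation}
Z(r,r')=\|\bt_{r'}\|\,\big(\Ltri(r)-\Ltri(r')\big),\qquad
T(r,r')=\frac{\E_nZ(r,r')}{\sqrt{\E_nZ(r,r')^2+\lambda}},
\end{equation}
where $\lambda=\log(4|\cR|^2)/n$. The estimator is
\begin{equation}
\hat r\in\arg\min_{r\in\cR}\ \max_{r'\in\cR}\ T(r,r').
\label{eq:estimator}
\end{equation}
It uses no information about $\eta_x$, $\gamma_x$ or $\mu_x$.
Our guarantee allows both the class and the noise model to be misspecified.

\begin{theorem}\label{thm:upper}
Let the label mean $m$ be arbitrary.
Let $t^*$ be a clean preference, let $\kappa_x\in[\kappa_0,1]$ with $\kappa_0>0$, and put $\varepsilon^2=\E\,(m-\kappa_xt^*)^2$, which is zero under Equation~\eqref{eq:noise}.
Then, for an absolute constant $C$,
\[
\E\,\E_x\big[\gamma_x^2\,\err_x(\hat r)\big]\le\frac{C}{\kappa_0^2}\left(\frac{\log(2|\cR|)}{n}+\min_{r\in\cR}\err(r)+\varepsilon^2\right),
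\]
where the outer expectation is over the sample.
\end{theorem}

The complexity of the function $x\mapsto\eta_x$ does not appear, and no prompt has to occur twice.
Infinite classes are handled by taking $\cR$ to be a net, since $|t_r-t_{r'}|\le\|r-r'\|_\infty$.
For example, for linear rewards in dimension $d$ with parameters and features of bounded norm, the first two terms are $O(d\log(2n)/n)$ when $r^*$ is in the class.
If the flip rate $\eta\le\frac{1-\kappa_0}{2}$ also depends on the pair, the choice $\kappa_x=1-2\E[\eta|x]$ gives $\varepsilon^2\le4\,\E\Var(\eta|x)$.
Some such term is needed, as Section~\ref{sec:example} shows.

\medskip\noindent\textbf{Optimality and Necessity of the Third Response.}
Call an instance $(\mathcal D,\mu,r^*,\eta)$ of Equation~\eqref{eq:noise} \emph{admissible} if $r^*\in\cR$, and if $\kappa_x\ge\kappa_0$ and $\gamma_x\ge\gamma$ for all prompts.
Suppose that each of the $n$ labeled pairs comes with $j$ unlabeled responses drawn independently from $\mu_x$. Define
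\[
\mathfrak M_j=\sup_{|\cR|\le2^d}\ \inf_{\tilde r}\ \sup_{\text{admissible}}\ \E\,\err(\tilde r),
\]
where the infimum is over all estimators, including those with values outside $\cR$.

\begin{theorem}\label{thm:minimax}
Let $n,d\ge1$ be integers, $0<\kappa_0\le\frac35$ and $0<\gamma\le\frac1{40}$. Up to absolute constant factors,
\[
\mathfrak M_0\asymp1,\qquad\text{and}\qquad
\mathfrak M_j\asymp\min\left\{1,\ \frac{d}{n\,\kappa_0^2\,\gamma^2}\right\}\quad\text{for every }j\ge1 .
\]
The estimator~\eqref{eq:estimator} attains the second rate.
The second lower bound remains valid if $\mathcal D$ and $\mu$ are revealed to the estimator.
\end{theorem}

If the rates were known, least squares regression of $Y$ on $\kappa_xt_r$ would give error $O(d/(n\kappa_0^2))$.
Having no information about them therefore costs a factor $\gamma^{-2}$ relative to this bound, and nothing else.

\medskip\noindent\textbf{General Comparison Designs.}
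The two responses may be dependent, or may come from different models.
In that case one unlabeled \emph{pair} can replace the unlabeled response.

\begin{proposition}\label{prop:design}
Let the labeled pair $e$ be drawn from an arbitrary distribution $w_x$, with label mean $\kappa_xt_{r^*}(x,e)$ and $\kappa_x>0$.
Let $f$ be an independent unlabeled pair from $w_x$.
A reward $r$ minimizes the risk of
\[
-\frac{Y\,t_r(x,e)}{\sqrt{t_r(x,e)^2+t_r(x,f)^2}}
\]
if and only if the following holds: for each prompt at which $t^*$ is not identically zero on the support of $w_x$, there is $k_x>0$ with $t_r=k_xt^*$ on that support.
If the support is a connected graph containing a triangle with distinct clean rewards, then $r(x,\cdot)-r^*(x,\cdot)$ is constant on its vertices.
\end{proposition}

Two rewards with $t_r=k_xt^*$ produce identical data at suitable flip rates.
On these prompts, no method that is valid at all rates can leave less ambiguity than this loss does.

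\section{An Exact Example}\label{sec:example}

This paper contains no experiments.
We give instead an example, computed exactly, that shows why a response with no label carries information.

\medskip\noindent\textbf{Setup.}
There are three responses $\mathsf A,\mathsf B,\mathsf C$ and two candidate rewards, which do not depend on the prompt:
\begin{equation}
r^0=(\log3,\ 0,\ -\log3),\qquad r^1=(\log2,\ 0,\ -\log2).
\label{eq:two}
\end{equation}
On the triangle $(\mathsf A,\mathsf B,\mathsf C)$ they give $\bt_{r^0}=(\frac12,\frac12,-\frac45)$ and $\bt_{r^1}=(\frac13,\frac13,-\frac35)$.
Prompts have three equally likely types, also called $\mathsf A,\mathsf B,\mathsf C$.
Each type samples the response of the same name with probability $\frac15$ and each other response with probability $\frac25$.
In World~0, the clean reward is $r^0$ and every flip rate is $20\%$.
In World~1, the clean reward is $r^1$, and the flip rate is $20\%$ on type $\mathsf B$ and zero on the other types.

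\begin{table}[h]
\centering
\caption{After averaging over types, the labeled pairs have the same law in both worlds.}
\label{tab:worlds}
\smallskip
\begin{tabular}{c|c|ccc|ccc}
\toprule
 & & \multicolumn{3}{c|}{World 0} & \multicolumn{3}{c}{World 1}\\
Pair & $\Pr(\text{type }\mathsf B\mid\text{pair})$ & $t^*$ & mean $\kappa$ & mean $Y$ & $t^*$ & mean $\kappa$ & mean $Y$\\
\midrule
$(\mathsf A,\mathsf B)$ or $(\mathsf B,\mathsf C)$ & $1/4$ & $1/2$ & $3/5$ & $3/10$ & $1/3$ & $9/10$ & $3/10$\\
$(\mathsf A,\mathsf C)$ & $1/2$ & $4/5$ & $3/5$ & $12/25$ & $3/5$ & $4/5$ & $12/25$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Results.}
By Table~\ref{tab:worlds}, a loss that depends only on the rewards of the winner and the loser gives each candidate the same risk in both worlds.
It cannot strictly prefer the true reward in both.
This applies to URM with any value of $a$, to rDPO, and to every symmetric margin loss.
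Reading the mean $\kappa$ column as a pair-dependent noise level also shows that such noise is not identifiable in general.

The triangle loss separates the worlds.
On triples with a repeated response, $\bu_{r^0}=\bu_{r^1}$.
On the other triples, the directions $(5,5,-8)$ and $(5,5,-9)$ are different, so Equation~\eqref{eq:risk} strictly prefers the true reward in each world.
Finally, in World~0 the noisy triangle is $(\frac3{10},\frac3{10},-\frac{12}{25})$, and the square root in Equation~\eqref{eq:ratefree} equals $\frac53=1/\kappa_x$.

\section{Conclusion}

The noise correction of \citet{wang2026} can be performed without the flip rate, even when every prompt has its own rate and only one label.
One unlabeled response per comparison is necessary for this, and it is enough for the minimax rate.
Our exact recovery results assume Bradley--Terry clean preferences and flip rates that do not depend on the pair given the prompt.
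The guarantees are statistical, and the constants are not optimized.
The loss is nonconvex and is discontinuous where all three margins vanish, which includes the usual DPO initialization.
Efficient optimization and an empirical evaluation remain open.

\section*{Impact Statement}
This is a theoretical study of learning from unreliable feedback.
It addresses random annotation errors and does not remove systematic biases that annotators share.

\appendix
\section{Proofs}\label{ap:proofs}

We use two elementary facts.
Call an $\mathbb R^3$-valued function $\mathbf F(x,y_1,y_2,y_3)$ \emph{cyclic} if replacing $(y_1,y_2,y_3)$ by $(y_2,y_3,y_1)$ turns $(F_1,F_2,F_3)$ into $(F_2,F_3,F_1)$.
The functions $\bt^*$, $\bt_r$, $\bu_r$ and $\bt_{r'}-\|\bt_{r'}\|\bu_r$ are cyclic.
Since the responses are exchangeable given $x$, bounded cyclic functions satisfy
\begin{equation}
\E[F_1G_1\mid x]=\tfrac13\,\E[\langle\mathbf F,\mathbf G\rangle\mid x].
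\label{eq:cyclic}
\end{equation}
Next, if $\|\bu\|\le1$ and $\bD=\bv-\|\bv\|\bu$, then expanding the square gives
\begin{equation}
\|\bD\|^2\le2\|\bv\|\big(\|\bv\|-\langle\bv,\bu\rangle\big)=2\langle\bv,\bD\rangle .
\label{eq:residual}
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:cycle}}
\begin{proof}
Write $\bt_r=(t_1,t_2,t_3)$.
The ratio $(1+t_i)/(1-t_i)$ is the exponential of the $i$th margin, and the three margins sum to zero. Hence
\[
0=\prod_{i=1}^3(1+t_i)-\prod_{i=1}^3(1-t_i)=2\big(S(\bt_r)+P(\bt_r)\big).
\]
The identity is preserved under pointwise limits.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:correction}}
\begin{proof}
We have $(m_1,m_2,m_3)=\kappa_x\bt^*$, and $P(\bt^*)\ne0$ because the rewards are distinct.
By Lemma~\ref{lem:cycle},
\[
m_1+m_2+m_3=-\kappa_xP(\bt^*),\qquad m_1m_2m_3=\kappa_x^3P(\bt^*).
\]
The square root in Equation~\eqref{eq:ratefree} therefore equals $1/\kappa_x$.
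The formula follows from $\tanh(\Delta^\eta/2)=\kappa_x\tanh(\Delta^*/2)$.

For the second claim, $\kappa_x>0$ implies that $m$ vanishes exactly on tied pairs.
So $m$ determines which responses share a reward value.
With one value the reward is constant, and with at least three values Equation~\eqref{eq:ratefree} determines all margins.
With exactly two values, $t^*\in\{0,\pm\tau\}$ for some $\tau\in(0,1)$.
Widening the gap so that $\tau$ becomes any $\tau'\in(\tau,1)$, and replacing $\kappa_x$ by $\kappa_x\tau/\tau'$, leaves $m$ unchanged.
\end{proof}

\paragraph{Proof of Lemma~\ref{lem:stability}}
\begin{proof}
Fix $x$ and five responses $y_1,\dots,y_5$, not necessarily distinct.
For a pair of indices $e=(i,j)$, write $t_e=t_r(x,y_i,y_j)$ and $t^*_e=t^*(x,y_i,y_j)$.
For each of the ten triples $I\subset\{1,\dots,5\}$, let $\bt_I$ and $\bt_I^*$ be the vectors around that triangle.
Put $k_I=\|\bt^*_I\|/\|\bt_I\|$ if $\bt_I\neq0$, and $k_I=0$ otherwise. Define
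\[
\delta_I=\|\bt_I^*-k_I\bt_I\|,\qquad \delta=\max_I\delta_I .
\]
These numbers do not depend on the ordering of $I$, and
\begin{equation}
|t_e^*-k_It_e|\le\delta\qquad\text{for every pair }e\text{ in }I.
\label{eq:local}
\end{equation}
We will prove the pointwise inequality
\begin{equation}
\big|P(\bt^*_{\{3,4,5\}})\big|\cdot\big|t_{(1,2)}-t^*_{(1,2)}\big|\le25\,\delta .
\label{eq:five}
\end{equation}

\emph{Step 1: one scale factor fits all pairs.}
Sort the five indices by nonincreasing value of $r$, with first index $h$ and last index $l$.
Choose a triple $I_0$ containing $h$ and $l$, and set $k=k_{I_0}\ge0$.

Suppose that pairs $e,f$ lie in a common triple $I$, that $|t_f|\le|t_e|$, and that $|t_e^*-kt_e|\le b$.
By Equation~\eqref{eq:local}, $|k-k_I|\,|t_e|\le b+\delta$. Hence
\[
|t_f^*-kt_f|\le\delta+|k-k_I|\,|t_f|\le b+2\delta .
\]
Now let $i$ precede $j$ in the sorted list, and consider the chain $(h,l),(h,j),(i,j)$.
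Consecutive pairs lie in a common triple, and $|t_e|$ does not increase along the chain.
The first pair satisfies the bound with $b=\delta$. Therefore
\begin{equation}
|t_e^*-kt_e|\le5\delta\qquad\text{for every pair }e .
\label{eq:global}
\end{equation}

\emph{Step 2: the scale factor is close to one.}
Let $\mathbf z=\bt^*_{\{3,4,5\}}$ and $\bv=k\,\bt_{\{3,4,5\}}$.
Then $|z_i|\le1$, $|v_i|\le k$ and $|z_i-v_i|\le5\delta$.
Lemma~\ref{lem:cycle} gives
\[
k^2S(\bv)+P(\bv)=0,\qquad k^2S(\mathbf z)+P(\mathbf z)=(1-k^2)P(\mathbf z).
\]
We subtract these identities and use
\[
P(\mathbf z)-P(\bv)=(z_1-v_1)z_2z_3+v_1(z_2-v_2)z_3+v_1v_2(z_3-v_3).
\]
This yields
\[
|1-k^2|\,|P(\mathbf z)|\le5\delta\,\big(3k^2+1+k+k^2\big)\le20\,\delta\,(1+k)\max\{1,k\}.
\]
With $\omega=|1-k|/\max\{1,k\}$, we obtain $\omega\,|P(\mathbf z)|\le20\delta$.

\emph{Step 3: conclusion.}
For any pair $e$, write
\[
t_e-t_e^*=
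\begin{cases}
(kt_e-t_e^*)+(1-k)\,t_e, & k\le1,\\[2pt]
(kt_e-t_e^*)/k-(1-1/k)\,t_e^*, & k>1.
\end{cases}
\]
In both cases Equation~\eqref{eq:global} gives $|t_e-t_e^*|\le5\delta+\omega$.
Multiplying by $|P(\mathbf z)|\le1$ proves Equation~\eqref{eq:five}.

Finally, draw the five responses independently from $\mu_x$, square Equation~\eqref{eq:five}, and take expectations.
The two factors on the left are independent, so the left side becomes $\gamma_x^2\err_x(r)$.
On the right, $\delta^2\le\sum_I\delta_I^2$, and each $\delta_I$ has the law of $\|\bt^*-\|\bt^*\|\bu_r\|$.
This gives the constant $25^2\cdot10=6250$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:loss}}
\begin{proof}
Conditioning on the prompt and the responses gives $R(r)=-\E[\kappa_x(\bt^*)_1(\bu_r)_1]$.
Equation~\eqref{eq:cyclic} turns this into Equation~\eqref{eq:risk}.
By the Cauchy--Schwarz inequality,
\[
R(r)\ge R^*:=-\tfrac13\,\E\big[\kappa_x\|\bt^*\|\big],
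\]
with equality at $r=r^*$.
If $t^*$ is only a pointwise limit of functions $t_{r_i}$, then $\langle\bt^*,\bu_{r_i}\rangle\to\|\bt^*\|$ pointwise, and $R(r_i)\to R^*$ by dominated convergence.
In either case $\inf R=R^*$.

Using Equation~\eqref{eq:residual}, the bound $\|\bt^*\|\le\sqrt3$, and then Lemma~\ref{lem:stability}, we get
\begin{align*}
R(r)-R^*&=\tfrac13\,\E\big[\kappa_x\big(\|\bt^*\|-\langle\bt^*,\bu_r\rangle\big)\big]\\
&\ge\frac1{6\sqrt3}\,\E\Big[\kappa_x\big\|\bt^*-\|\bt^*\|\bu_r\big\|^2\Big]
\ \ge\ \frac{\E_x[\kappa_x\gamma_x^2\err_x(r)]}{6\sqrt3\cdot6250}.
\end{align*}
This is Equation~\eqref{eq:excess}.
If $r$ is a minimizer and $\gamma_x>0$, then $\err_x(r)=0$.
Since $\tanh$ is injective, $r$ and $r^*$ have the same margins on the support of $\mu_x$.
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:dpo}}
\begin{proof}
The Tri-DPO risk of $\pi$ is $R(\beta\log(\pi/\piref))$.
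The implicit reward of $\pi^*$ differs from $r^*$ by a function of $x$, so $\pi^*$ is a minimizer.
By Theorem~\ref{thm:loss}, every minimizer satisfies $\pi(\cdot|x)\propto\piref(\cdot|x)e^{r^*(x,\cdot)/\beta}$, and thus equals $\pi^*$.

For the bound, substituting the formula for $\pi^*$ into $J$ gives $J(\pi^*)-J(\pi_r)=\beta\,\E_x\KL(\pi_r\|\pi^*)$.
Fix $x$, and let $\pi_s$ be the policy of the reward $(1-s)r^*+sr$ for $s\in[0,1]$.
This reward lies in $[0,B]$, so $\pi_s\le e^{B/\beta}\piref$.
Differentiating along this exponential family gives $\frac{d}{ds}\KL(\pi_s\|\pi^*)=s\beta^{-2}\Var_{\pi_s}(r-r^*)$. Hence
\[
\KL(\pi_r\|\pi^*)\le\frac{e^{B/\beta}}{2\beta^2}\Var_{\piref}(r-r^*)
=\frac{e^{B/\beta}}{4\beta^2}\,\E\big[(\Delta-\Delta^*)^2\mid x\big],
\]
where $\Delta$ and $\Delta^*$ are the margins of $r$ and $r^*$ on $(y_1,y_2)$.
On $[-B,B]$, the derivative of $\tanh(\cdot/2)$ is at least $e^{-B}/2$.
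Thus $\E[(\Delta-\Delta^*)^2\mid x]\le4e^{2B}\err_x(r)$, and the claim follows.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $\bar r\in\cR$ minimize $\err$, and put $\bar\varepsilon^2=\E(m-\kappa_xt_{\bar r})^2$.
Since $\kappa_x\le1$, we have $\bar\varepsilon^2\le2\varepsilon^2+2\err(\bar r)$.
For $r,r'\in\cR$, define
\[
\bD(r,r')=\bt_{r'}-\|\bt_{r'}\|\bu_r,\qquad V(r,r')=\tfrac13\,\E\|\bD(r,r')\|^2 .
\]
We omit the arguments when they are clear.
We have $Z=YD_1$ and $|Z|\le1+\sqrt3\le3$, and Equation~\eqref{eq:cyclic} gives $\E Z^2=V$.

\emph{Step 1: means.}
Since $\E Z=\E[mD_1]$, Equation~\eqref{eq:cyclic} and the Cauchy--Schwarz inequality give
\[
\Big|\E Z-\tfrac13\,\E\big[\kappa_x\langle\bt_{\bar r},\bD\rangle\big]\Big|\le\bar\varepsilon\sqrt V .
\]
When $\bar r$ is the candidate, $\langle\bt_{\bar r},\bD(\bar r,r')\rangle=\langle\bt_{\bar r},\bt_{r'}\rangle-\|\bt_{\bar r}\|\|\bt_{r'}\|\le0$.
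When $\bar r$ is the challenger, Equation~\eqref{eq:residual} gives $\langle\bt_{\bar r},\bD(r,\bar r)\rangle\ge\frac12\|\bD(r,\bar r)\|^2$. Therefore
\begin{equation}
\E Z(\bar r,r')\le\bar\varepsilon\sqrt{V(\bar r,r')},\qquad
\E Z(r,\bar r)\ge\frac{\kappa_0}{2}V(r,\bar r)-\bar\varepsilon\sqrt{V(r,\bar r)} .
\label{eq:means}
\end{equation}

\emph{Step 2: concentration.}
We use Bernstein's inequality in the following form \citep{boucheron2013}.
If $X$ has variance at most $v$ and $|X-\E X|\le b$, then with probability at least $1-2e^{-z}$,
\[
|\E_nX-\E X|\le\sqrt{2vz/n}+2bz/(3n).
\]
Fix $s\ge1$ and take $z=sn\lambda$.
Apply the inequality to $Z$ with $(v,b)=(V,6)$ and to $Z^2$ with $(v,b)=(9V,9)$, for all pairs in $\cR^2$.
Since $n\lambda=\log(4|\cR|^2)\ge1$, the total failure probability is at most $4|\cR|^2e^{-sn\lambda}\le e^{1-s}$.
Outside the failure event, writing $W=\sqrt{V+s\lambda}$, every pair satisfies
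\begin{align}
|\E_nZ-\E Z|&\le\sqrt{2Vs\lambda}+4s\lambda\le5\sqrt{s\lambda}\;W,\label{eq:conc}\\
|\E_nZ^2-V|&\le\sqrt{18Vs\lambda}+6s\lambda\le V/2+15s\lambda .\notag
\end{align}
The second line implies
\begin{equation}
\frac{W}{6\sqrt s}\le\sqrt{\E_nZ^2+\lambda}\le4W .
\label{eq:denominator}
\end{equation}

\emph{Step 3: comparison.}
Put $\xi=\bar\varepsilon+5\sqrt{s\lambda}$.
By Equations~\eqref{eq:means}--\eqref{eq:denominator}, $T(\bar r,r')\le6\sqrt s\,\xi$ for every $r'$.
The definition of $\hat r$ then gives $T(\hat r,\bar r)\le6\sqrt s\,\xi$.
Applying the same three equations to the pair $(\hat r,\bar r)$, we obtain
\[
\frac{\kappa_0}2V-\xi W\le\E_nZ\le24\sqrt s\,\xi W,
\qquad\text{so}\qquad \kappa_0V\le50\sqrt s\,\xi W .
\]
If $V\ge s\lambda$, then $W\le\sqrt{2V}$ and hence $\kappa_0^2V\le5000\,s\xi^2$.
If $V<s\lambda$, the same bound holds because $s\lambda\le\xi^2$.
Moreover $\xi^2\le50s(\bar\varepsilon^2+\lambda)$.
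Thus, for an absolute constant $C_1$ and every $s\ge1$,
\[
\Pr\Big(\kappa_0^2\,V(\hat r,\bar r)>C_1s^2(\bar\varepsilon^2+\lambda)\Big)\le e^{1-s}.
\]
The estimator does not depend on $s$, so integrating this tail gives
\begin{equation}
\E\,V(\hat r,\bar r)\le5C_1(\bar\varepsilon^2+\lambda)/\kappa_0^2 .
\label{eq:EV}
\end{equation}

\emph{Step 4: conclusion.}
For $\|\bu\|\le1$, the map $\bv\mapsto\bv-\|\bv\|\bu$ is $2$-Lipschitz.
Hence every fixed $r\in\cR$ satisfies
\[
\E\big\|\bt^*-\|\bt^*\|\bu_r\big\|^2\le2\,\E\|\bD(r,\bar r)\|^2+8\,\E\|\bt^*-\bt_{\bar r}\|^2=6V(r,\bar r)+24\err(\bar r).
\]
Apply this with $r=\hat r$, and combine it with Lemma~\ref{lem:stability}, Equation~\eqref{eq:EV} and $\lambda=2\log(2|\cR|)/n$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:minimax}}
\begin{proof}
The upper bounds follow from $\err\le4$ and, for $j\ge1$, from Theorem~\ref{thm:upper} with $\varepsilon=0$ and $r^*\in\cR$.

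Both lower bounds use the rewards $r^0,r^1$ of Equation~\eqref{eq:two}.
On the triangle $(\mathsf A,\mathsf B,\mathsf C)$ they have $|P|=\frac15$ and $|P|=\frac1{15}$. So for either reward,
\begin{equation}
\gamma_x^2\ge\frac{6}{225}\,\mu_x(\mathsf A)\,\mu_x(\mathsf B)\,\mu_x(\mathsf C).
\label{eq:spread}
\end{equation}
Their preferences on $(\mathsf A,\mathsf C)$ are $\tau_0=\frac45$ and $\tau_1=\frac35$, and every real $z$ satisfies
\begin{equation}
(z-\tau_0)^2+(z-\tau_1)^2\ge\tfrac1{50}.
\label{eq:sep}
\end{equation}
For an estimator $\tilde r$, write $z_x=t_{\tilde r}(x,\mathsf A,\mathsf C)$.

\emph{No unlabeled response.}
Let $\cR=\{r^0,r^1\}$, and let $\mathcal D$ be uniform on $N=n^2$ prompts.
Give the prompts independent uniform types, and define Worlds~0 and~1 as in Section~\ref{sec:example}.
Every realization of the types is admissible.
Indeed $\kappa_x\ge\frac35$, and Equation~\eqref{eq:spread} gives $\gamma_x^2\ge\frac6{225}\cdot\frac4{125}>\frac1{1600}$.

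On every prompt, the unordered pair $\{\mathsf A,\mathsf C\}$ has probability at least $\frac4{25}$.
In World $w$ we therefore have
\[
\err(\tilde r)\ge L_w:=\frac{4}{25N}\sum_x(z_x-\tau_w)^2 .
\]
The quantities $L_0$ and $L_1$ are functions of $\tilde r$ alone, and $L_0+L_1\ge\frac2{625}$ by Equation~\eqref{eq:sep}.

Let $G$ be the event that the $n$ sampled prompts are distinct. Then $\Pr(G)\ge1-\binom n2/N\ge\frac12$.
Given any $n$ distinct prompts, their types are independent and uniform.
The observations $(y_1,y_2,Y)$ are then independent, and by Table~\ref{tab:worlds} they have the same law in both worlds.
(Reversed pairs have the opposite label mean, and pairs of equal responses have label mean zero.)
So on $G$, after averaging over types, the whole sample has the same law in both worlds.
Writing $\E_w$ for the expectation over types and sample in World $w$, we get
\[
\E_0L_0+\E_1L_1\ge\E_0\big[(L_0+L_1)\mathbf 1_G\big]\ge\tfrac1{625}.
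\]
Some world and some realization of the types thus have expected error at least $\frac1{1250}$.

\emph{Any number of unlabeled responses.}
We use Assouad's method \citep{tsybakov2009}. Put
\[
p=400\gamma^2\le\tfrac14,\qquad q=\min\Big\{1,\frac{d}{8n\kappa_0^2\gamma^2}\Big\}.
\]
Prompts $1,\dots,d$ have probability $q/d$ each, and prompt $0$ has the remaining probability.
On every prompt, $\mu_x$ gives mass $p$ to $\mathsf B$ and mass $\frac{1-p}2\ge\frac38$ to each of $\mathsf A$ and $\mathsf C$.
For $w\in\{0,1\}^d$, with $w_0=0$, prompt $x$ has reward $r^{w_x}$.
We set $\kappa_x=\kappa_0$ if $w_x=0$, and $\kappa_x=\frac43\kappa_0\le\frac45$ if $w_x=1$.
Let $\cR$ consist of these $2^d$ rewards.
By Equation~\eqref{eq:spread}, $\gamma_x^2\ge\frac6{225}\cdot\frac9{64}\,p=\frac32\gamma^2$, so all instances are admissible.
They share $\mathcal D$ and $\mu$, so unlabeled responses carry no information about $w$.

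Let $w$ and $w'$ differ only in coordinate $x$.
On $(\mathsf A,\mathsf C)$, both label means equal $\frac45\kappa_0$.
The label laws therefore differ only when the prompt is $x$ and exactly one of $y_1,y_2$ is $\mathsf B$.
This event has probability at most $2pq/d$.
On it, the two label means have the same sign and absolute values $\frac12\kappa_0$ and $\frac49\kappa_0$.
For $\pm1$ variables with means $b,b'\in[-\frac12,\frac12]$, bounding KL by $\chi^2$ gives
\[
\KL\le\frac{(b-b')^2}{1-b'^2}\le\tfrac43(b-b')^2.
\]
The KL divergence between the two sample laws is thus at most
\[
n\cdot\frac{2pq}{d}\cdot\frac43\Big(\frac{\kappa_0}{18}\Big)^2\le\frac{4nq\kappa_0^2\gamma^2}{d}\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $\frac12$.
Integrating Equation~\eqref{eq:sep} against the minimum of the two laws gives
\[
\E_w(z_x-\tau_{w_x})^2+\E_{w'}(z_x-\tau_{w'_x})^2\ge\tfrac1{100}.
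\]
The unordered pair $\{\mathsf A,\mathsf C\}$ has probability at least $\frac14$ on every prompt, so
\[
\err(\tilde r)\ge\frac q{4d}\sum_{x=1}^d(z_x-\tau_{w_x})^2.
\]
Averaging over a uniform $w$ gives expected error at least $q/800$, as required.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:design}}
\begin{proof}
Let $\bv_r=(t_r(x,e),t_r(x,f))$ and $\bv^*=\bv_{r^*}$.
Since $e$ and $f$ are exchangeable given $x$, the risk equals
\[
-\tfrac12\,\E\big[\kappa_x\langle\bv^*,\bv_r/\|\bv_r\|\rangle\big]\ \ge\ -\tfrac12\,\E\big[\kappa_x\|\bv^*\|\big],
\]
and $r^*$ attains equality.
So $r$ is a minimizer if and only if $\bv_r$ is a positive multiple of $\bv^*$ for all $e,f$ in the support of $w_x$ with $\bv^*\ne0$.
This holds if $t_r=k_xt^*$ with $k_x>0$.
Conversely, fix a pair $e$ in the support with $t^*(x,e)\neq0$ and let $f$ vary.
The multiple must equal $k_x=t_r(x,e)/t^*(x,e)$ for every $f$, which proves the first claim.

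On a triangle in the support with distinct clean rewards, applying Lemma~\ref{lem:cycle} to $r$ and to $r^*$ gives $k_x(k_x^2-1)P(\bt^*)=0$.
Hence $k_x=1$.
The margins of $r$ and $r^*$ then agree on every edge, and connectivity completes the proof.
\end{proof}

\end{document}
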